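# Constant-Factor Optimal Mean Estimation under Fixed-Graph Multi-Attribution Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

In fixed-graph differential privacy, a public hypergraph records which users share each example, and all examples of any one user are protected together. Arora and Zhang (2026) characterized the error of mean estimation in this model through a density profile. Under approximate privacy, their bounds agree up to logarithmic factors and require small $\varepsilon$ and $\delta$. Their polynomial-time algorithm loses a further factor $r^2$, where $r$ is the largest number of users per example.

We determine the minimax error up to absolute constants for every hypergraph, every dimension, every $\varepsilon\ge0$ and every $\delta\le1/2$. The root-mean-square error on $n$ examples has order
$$\max_{\pi}\ \frac1n\sum_{e}\min\Big\{1,\ T\pi(e),\ \sqrt{\pi(e)/\delta}\Big\},$$
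where $\pi$ ranges over distributions on users, $\pi(e)$ is the mass of the users of example $e$, and $T$ is an explicit function of the dimension and the privacy parameters. A greedy algorithm attains this rate in polynomial time with no loss in $r$, and in linear time when $\delta\le1/T$. In that range we obtain a sharp form of the density bound. Outside it, we show that the density rate does not determine the optimal error.

## 1 Introduction

Differential privacy [12] limits what an output reveals about one person. When records are shared, as messages and co-authored documents are, protecting a person means protecting many records, each of which also concerns other people. Ganesh et al. [16] formalized this as *fixed-graph differential privacy*. Users are vertices, examples are hyperedges, and only the contents of the examples are secret.

Arora and Zhang [3] studied the basic task of estimating the mean of $n$ vectors in the $d$-dimensional unit ball. They defined a density profile $c_\beta$ and a rate functional $R(\cdot)$, both recalled in Section 2. For sufficiently small $\varepsilon$, their Theorems 5 and 6 show that the minimax squared error $\alpha^*$ has order $R(d^2/\varepsilon^2)$ under pure privacy. Under approximate privacy they give
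$$\tilde\Omega\big(R(d/\varepsilon^2)\big)\ \le\ \alpha^*\ \le\ O\big(R(d\log(1/\delta)/\varepsilon^2)\big),$$
where the lower bound needs $\delta=o(c_\beta)$ at the relevant $\beta$. Their upper bounds use an optimal subset of examples, and their polynomial-time substitute loses a factor $r^2$ [3, Theorem 8]. This leaves three questions, the second of which is posed in [3]:

- What is the minimax error, without logarithmic gaps and without smallness assumptions on the privacy parameters?
- Must an efficient algorithm lose a factor that grows with $r$?
- Does the density profile govern the error for all privacy parameters?

**Contributions.** We answer all three.

1. **A Tight Lower Bound (Section 3.1).** We define a concave coverage parameter $W$ and prove $\alpha^*=\Omega(W^2/n^2)$ for every hypergraph, dimension, $\varepsilon\ge0$ and $\delta\le1/2$. The constant is absolute.
2. **A Matching Efficient Algorithm (Section 3.2).** A greedy algorithm has squared error $O(W^2/n^2)$ over the same range. The factor $r^2$ therefore disappears entirely.
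3. **The Reach of the Density Profile (Section 3.3).** When $1\le T\le1/\delta$, the error is $\Theta(R(T^2))$ and is attained in linear time. For larger $\delta$, two hypergraphs whose rate functionals agree up to constants can have errors that differ by a factor $\Omega(\log(\delta n))$.

**Technical Overview.** The proofs combine three ideas.

1. **One greedy run assigns each example a treatment.** The algorithm repeatedly picks a user to increase a concave coverage objective. Examples that are never covered are summed with noise. Lightly covered examples are sampled, and heavily covered examples are discarded. A single bound on the final marginal gains controls both the sensitivity and the sampling probabilities. No degree cap is fixed in advance, which avoids the deletion problem responsible for the factor $r^2$.
2. **A hard instance lets several users write into one example.** The reduction in [3] splits examples into disjoint groups with one owner each. This can lose an unbounded factor. We give users noisy copies of a hidden vector and let each example hold a normalized sum of its users' copies. The signals add linearly while the noise adds in quadrature, which produces the square root in $W$.
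3. **A two-level prior gives the right dependence on $\delta$.** Duplicating records and applying group privacy produces the factor $\log(1/\delta)$ [22], but it also inflates $\delta$. We use correlated records in place of duplicates. Moderate correlations with the output are bounded block by block. Large ones are charged to individual records, where the original $\delta$ applies.

### 1.1 Related Work

The closest work is [3], whose estimation problem we adopt unchanged. With one user per example, Amin et al. [2] relate the best contribution cap to a quantile of the contributions. Rameshwar and Tandon [21] optimize worst-case error within a class of clipping estimators with Laplace noise. For private attribution structures, Dong et al. [11] and Fang et al. [15] measure error by the effect of removing a few users, which is close in spirit to coverage. Aden-Ali et al. [1] give stable degree-bounding projections for private graphs.

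For example-level privacy, the standard lower bounds come from packing [18] and fingerprinting [8, 7, 14, 9]. Steinke and Ullman [22] obtained the factor $\log(1/\delta)$ for polynomially small $\delta$. In that range, their bound could also be inserted into the reduction of [3]. Our lower bound builds on the correlation form of fingerprinting and on their use of groups. Controlling fingerprinting scores through the spectral norm of the sample appears in work on memorization [4].

The components of our algorithm are classical: greedy submodular maximization [20], concave coverage objectives [6], inverse-probability weighting [19], and Gaussian, $K$-norm and staircase noise [5, 18, 17]. Sampling as an alternative to noise at $\varepsilon=0$ appears in total-variation-stable learning [23]. Our contribution is the parameter $W$, the way these components are combined, and the proof that the combination is optimal on every hypergraph.

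## 2 Preliminaries and Problem Formulation

**Notation.** A hypergraph $\mathcal H=(V,E)$ has a finite set of users $V$ and a multiset $E$ of $n\ge1$ nonempty subsets of $V$. Its maximum degree is $\Delta$ and its size is $I=\sum_e|e|$. For an integer $t\ge1$, $\mathrm{Cov}(t)$ is the largest number of hyperedges met by a set of at most $t$ users.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\mathcal X$ for the unit ball of $\mathbb R^d$, and $\|Y\|_{L^2}=(\mathbb E\|Y\|^2)^{1/2}$. The letters $c,C$ and the symbols $O,\Omega,\Theta,\asymp$ involve only absolute constants. Throughout,
$$\varepsilon\ge0,\qquad 0\le\delta\le1/2,\qquad \varepsilon+\delta>0 .$$
Expressions with $\delta=0$ in a denominator are read as $+\infty$.

**Definition 1 (Fixed-Graph DP [16]).** Datasets $x,x'\in\mathcal X^E$ are *adjacent* if, for some user $v$, they agree on every hyperedge not containing $v$. An algorithm $\mathcal A$ is *$(\varepsilon,\delta)$-fixed-graph DP* if $\Pr[\mathcal A(x)\in S]\le\exp(\varepsilon)\Pr[\mathcal A(x')\in S]+\delta$ for all adjacent $x,x'$ and all measurable $S$. The minimax error is
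$$\alpha^*=\inf_{\mathcal A}\ \sup_{x\in\mathcal X^E}\ \mathbb E\Big\|\mathcal A(x)-\frac1n\sum_e x_e\Big\|^2,$$
with the infimum taken over all such algorithms.

**Definition 2 (Density Profile [3]).** For $\beta\in(0,1/2]$ and $D>0$, let
$$c_\beta=\min_{S\subseteq E,\ |S|\ge(1-\beta)n}\frac{\max_v\deg_S(v)}{|S|},\qquad R(D)=\sup_{0<\beta\le1/2}\min\{\beta^2,c_\beta^2D\}.$$

**Standard facts.** We use basic composition and group privacy [13]. For datasets joined by $g$ adjacent steps, group privacy gives the parameters $\big(g\varepsilon,\ \delta\sum_{i=0}^{g-1}\exp(i\varepsilon)\big)$.

If $\Gamma$ is a $d\times N$ matrix of independent standard Gaussians and $N\le d$, then $\Pr[\|\Gamma\|>2\sqrt d+u]\le\exp(-u^2/2)$ for $u\ge0$ [10, Theorem II.13]. Hence $X=(\|\Gamma\|-2\sqrt d)_+$ satisfies
$$\mathbb EX^2\le2,\qquad \mathbb EX^4\le8. \tag{1}$$
Finally, for $s\in[0,1]$ and integers $b\ge1$,
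$$1-(1-s)^b\ge\tfrac12\min\{1,bs\}. \tag{2}$$

## 3 Fundamental Limits and Optimal Algorithms

### 3.1 Error Lower Bounds

We first define the parameter that determines the error.

**Definition 3 (Coverage Parameter).** Let $\ell=\varepsilon+\ln(2+\varepsilon/\delta)$, and define the *noise scale*
$$T=\begin{cases}\dfrac{\sqrt{d\min\{d,\ell\}}}{\varepsilon+\delta}&\text{if }\varepsilon\le d,\\[2mm] \exp\big(-\varepsilon/(d+2)\big)&\text{if }\varepsilon>d.\end{cases}$$
For $s\ge0$, put $\varphi(s)=\min\{1,Ts,\sqrt{s/\delta}\}$. The *coverage parameter* is
$$W=\max_\pi\sum_{e\in E}\varphi(\pi(e)),\qquad \pi(e)=\sum_{v\in e}\pi_v,$$
where $\pi$ ranges over probability distributions on $V$.

The three terms of $\varphi$ correspond to discarding, adding noise, and sampling. The function is concave and nondecreasing, and $\varphi(as)\ge a\varphi(s)$ for $a\in[0,1]$. Since $\sum_e\pi(e)=\sum_v\pi_v\deg(v)$,
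$$W\le T\Delta,\quad\text{with equality if }T\le1. \tag{3}$$

**Example 1.** On an $r$-uniform, $\Delta$-regular hypergraph, Jensen's inequality shows that the uniform distribution is optimal. Thus $W/n=\min\{1,\ T\Delta/n,\ \sqrt{\Delta/(\delta n)}\}$.

**Theorem 1 (Coverage Lower Bound).** *There is an absolute constant $c>0$ such that, for every hypergraph and all $d,\varepsilon,\delta$ as in Section 2,*
$$\alpha^*\ge c\,(W/n)^2 .$$

The main ingredient is a lower bound for ordinary differential privacy under a two-level Gaussian prior.

**Lemma 2 (Two-Level Fingerprinting).** *Let $\varepsilon\ge1$ and $\tau>0$. Let $G,g\ge1$ be integers and $N=Gg$. Suppose that*
$$(g-1)\varepsilon\le\tfrac14\ln(1/\delta),\qquad 64N\varepsilon\le d,\qquad \tau N\le\sqrt{gd/\varepsilon},\qquad \delta\tau^2N\le1. \tag{4}$$
*Let $\theta,h_j,w_{ji}$, for $j\in[G]$ and $i\in[g]$, be independent $\mathcal N(0,I_d)$ vectors, and set*
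$$z_{ji}=\tau\theta+h_j+w_{ji}.$$
*If $\mathcal B$ is $(\varepsilon,\delta)$-DP under replacement of one of its $N$ input vectors, then for all weights $m_{ji}\ge0$,*
$$\Big\|\mathcal B(z)-\sum_{j,i}m_{ji}z_{ji}\Big\|_{L^2}\ge c_1\sqrt d\ \tau\sum_{j,i}m_{ji},$$
*where $c_1>0$ is an absolute constant.*

*Proof sketch of Theorem 1.* A one-user argument handles $\varepsilon\ge\max\{1,d/64\}$, and merging users reduces $\varepsilon<1$ to $\varepsilon=1$. In the remaining range, each $z_{ji}$ receives an owner drawn from an optimal $\pi$. An example containing owners from $k$ blocks holds a normalized sum of one vector from each of them. Its signal strength is $\min\{1,\tau\sqrt k\}$, whose expectation is $\Omega(\varphi(\pi(e)))$. A fixed-graph private algorithm is then private in the vectors $z_{ji}$, and Lemma 2 applies. Appendix A contains the full proofs. □

### 3.2 Matching Upper Bounds

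The next lemma collects standard noise distributions under the single scale $T$.

**Lemma 3 (Noise).** *There is a mean-zero random vector $Z\in\mathbb R^d$ with $\mathbb E\|Z\|^2\le32T^2$ such that adding $Z$ to a statistic of Euclidean sensitivity at most one is $(\varepsilon,\delta/2)$-DP.*

---

**Algorithm 1** Greedy Coverage Mean Estimation

**Require:** Hypergraph $(V,E)$, data $x$, parameters $\varepsilon,\delta$

1. Draw $Z$ as in Lemma 3.
2. If $\varepsilon+\delta\le1/n$, **return** $0$. Otherwise, if $T\le1$, **return** $\frac1n\big(\sum_ex_e+2\Delta Z\big)$.
3. Set $\tau=\min\{1,1/(\delta T)\}$, $N=\lceil T/\tau\rceil$ and $\psi(k)=\min\{1,\tau\sqrt k\}$. Set $k_e=0$ for all $e$.
4. Repeat $N$ times: pick a user $v$ maximizing $\sum_{e\ni v}\big(\psi(k_e+1)-\psi(k_e)\big)$, and increase $k_e$ by one for every $e\ni v$. A user may be picked more than once.
5. Set $\Lambda=\sum_e\psi(k_e)$, $E_0=\{e:k_e=0\}$ and $E_1=\{e:k_e\ge1,\ \tau\sqrt{k_e+1}\le1\}$.
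6. For $e\in E_1$, draw independent $B_e\sim\mathrm{Ber}(q_e)$ with $q_e=1/(6\Lambda\psi(k_e))$.
7. **Return** $\displaystyle\frac1n\Big(\sum_{e\in E_0}x_e+\frac{2\Lambda}{T}Z+\sum_{e\in E_1}\frac{B_e}{q_e}x_e\Big)$.

---

**Theorem 4 (Matching Polynomial-Time Upper Bound).** *Algorithm 1 is $(\varepsilon,\delta)$-fixed-graph DP and has mean squared error at most $544\,(W/n)^2$ on every dataset. Consequently,*
$$\boxed{\ \alpha^*=\Theta\big(W^2/n^2\big)\ }$$
*for every hypergraph and all $d,\varepsilon,\delta$ as in Section 2. Besides one draw of $Z$, the algorithm uses $O(ndI)$ operations on real numbers, and $O(I+nd)$ when $\delta T\le1$.*

*Proof sketch.* The empirical distribution of the picked users certifies $\Lambda\le2W$. After the last round, every user's marginal gain is at most $\Lambda/N$. This bounds the degrees in $E_0$ by $\Lambda/T$ and each user's total sampling probability by $\delta/2$. The noise, the sampling and the discarded examples then each contribute $O(\Lambda^2/n^2)$ to the error. See Appendix B. □

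**Remark 1.** The set $E_1$ is empty when $\delta T\le1$. For larger $\delta$, a sampled example may be exposed. The definition of privacy permits this, so a minimax characterization must account for it. It is not a reason to choose a large $\delta$ in practice.

### 3.3 Comparison with the Density Profile

For small $\delta$, the coverage parameter reduces to ordinary maximum coverage.

**Corollary 5 (Sharp Density Bound in Linear Time).** *Suppose that $T\ge1$ and $\delta\cdot\min\{T,|V|,n\}\le1$. Then*
$$\alpha^*\asymp\big(\mathrm{Cov}(\lceil T\rceil)/n\big)^2\asymp R(T^2),$$
*and this error is attained with $O(I+nd)$ operations and at most one draw of $Z$.*

For $\varepsilon\le1$ and $\delta\le\varepsilon^2/2$, we have $T^2\asymp d\min\{d,\ln(1/\delta)\}/\varepsilon^2$. The corollary thus closes the logarithmic gap in [3] and interpolates between its pure and approximate bounds. When $1<T\le1/\delta$, the greedy phase is especially simple. It deletes the examples of a user of largest remaining degree, $\lceil T\rceil$ times.

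For larger $\delta$, the overlap between users matters in a way that $R$ does not record.

**Proposition 6 (Overlap Changes the Rate).** *Let $b\ge2$ and $J\ge1$ be integers, let $\delta=1/b$, and fix $\varepsilon$. For all sufficiently large $d$, there are hypergraphs $\mathcal H_1,\mathcal H_2$ with the same number $n=\Theta(b4^J)$ of examples such that:*

*(a) $R_{\mathcal H_1}(D)\asymp R_{\mathcal H_2}(D)$ for every $D\ge1$;*

*(b) $\alpha^*(\mathcal H_1)=\Omega(J)\cdot\alpha^*(\mathcal H_2)$;*

*(c) $\alpha^*(\mathcal H_1)=\Omega(J)\cdot\alpha^*(\mathcal H')$ for every $\mathcal H'$ obtained from $\mathcal H_1$ by keeping one user in each hyperedge.*

By part (c), assigning each example to a single owner cannot prove Theorem 1. Both results are proved in Appendix C.

## 4 Conclusion

One concave program determines the worst-case error of fixed-graph private mean estimation up to absolute constants, and a greedy algorithm attains it. This removes the logarithmic gap, the smallness assumptions and the computational factor $r^2$ from the characterization in [3]. We have not optimized the constants, and we do not address the separate questions in [3] on exact contribution caps and i.i.d. testing. It would be interesting to know whether a similar coverage formula holds in other norms.

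## A Detailed Proofs for the Lower Bound

We work with sums in place of means. Fix an $(\varepsilon,\delta)$-fixed-graph DP algorithm $\mathcal A$, and let
$$M=\sup_x\Big\|\mathcal A(x)-\sum_ex_e\Big\|_{L^2}.$$
We may assume $M<\infty$. Theorem 1 asserts that $M=\Omega(W)$.

### A.1 A Single User

**Lemma 7.** $M\ge\frac{\Delta}{8}\exp(-\varepsilon/(d+2))$.

*Proof.* Put a vector $\theta\in\mathcal X$ on all $\Delta$ examples of a user of maximum degree, and put zero elsewhere. Any two such datasets are adjacent. Let $P_\theta$ be the law of the output $Y$ of $\mathcal A/\Delta$, which estimates $\theta$ with root-mean-square error at most $\eta=M/\Delta$. We may assume $\eta\le1/8$.

Markov's inequality gives $P_\theta(\|Y-\theta\|\le2\eta)\ge3/4$. Since $\delta\le1/2$, privacy gives
$$P_0(\|Y-\theta\|\le2\eta)\ge\exp(-\varepsilon)/4 .$$
Average over $\theta$ uniform in a ball of radius $1/4$ whose center has norm $3/4$. The event requires $\|Y\|\ge1/4$, which has $P_0$-probability at most $16\eta^2$. For fixed $Y$, it holds for at most a fraction $(8\eta)^d$ of the values of $\theta$. Thus
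$$\exp(-\varepsilon)/4\le16\eta^2(8\eta)^d=(8\eta)^{d+2}/4. \qquad\square$$

### A.2 Reduction to $\varepsilon\ge1$

**Lemma 8.** *If $\varepsilon<1$, there are $\delta'\le1/2$ and a hypergraph $\mathcal H'$ on the same examples such that $\mathcal A$ is $(1,\delta')$-fixed-graph DP on $\mathcal H'$, and the coverage parameter $W'$ of $(\mathcal H',d,1,\delta')$ is at least $W/36$.*

*Proof.* Set $b=\max\{1,\lfloor1/(4(\varepsilon+\delta))\rfloor\}$ and $\delta'=\min\{1/2,2b\delta\}$. Then $b\ge1/(8(\varepsilon+\delta))$ and $b\varepsilon\le1$. The users of $\mathcal H'$ are the tuples in $V^b$. An example $e$ is attributed to a tuple if some coordinate of the tuple lies in $e$.

Adjacent datasets on $\mathcal H'$ are joined by $b$ adjacent steps on $\mathcal H$. The privacy claim is immediate for $b=1$. For $b\ge2$ it follows from group privacy, because $b\varepsilon\le1/4$ and $b\delta\exp(1/4)\le2b\delta\le1/2$.

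Let $\ell',T',\varphi'$ correspond to $(d,1,\delta')$. We have $1/\delta'\ge\varepsilon/(2\delta)$. Together with $(2+u/2)^2\ge2+u$ for $u\ge0$, this gives $\ell'\ge\ell/2$. Therefore
$$T'\ge\frac{2}{3\sqrt2}(\varepsilon+\delta)T\ge\frac{T}{18b}.$$
Also $T'\ge2/3$, since $\ell'\ge1$. It follows that $\varphi'(bs)\ge\varphi(s)/18$ and $\varphi'(1)\ge2/3$.

Let $\pi$ attain $W$, and use the product distribution $\pi^{\otimes b}$ on $V^b$. By (2), example $e$ receives mass at least $\frac12\min\{1,b\pi(e)\}$. Its contribution to the objective defining $W'$ is therefore at least $\varphi(\pi(e))/36$. □

### A.3 Proof of Lemma 2

Write
$$A=\mathcal B(z),\qquad F=\sum_{j,i}m_{ji}z_{ji},\qquad \Lambda=\tau\sum_{j,i}m_{ji},\qquad \rho=\frac{\|A-F\|_{L^2}}{\sqrt d}.$$
We may assume $\rho<\infty$, and we must show $\Lambda\le C\rho$. Let $m_j=\sum_im_{ji}$ and $\sigma^2=\sum_jm_j^2$. Then
$$F=\Lambda\theta+\sum_jm_jh_j+\sum_{j,i}m_{ji}w_{ji},\qquad \|F-\Lambda\theta\|_{L^2}\le\sigma\sqrt{2d}. \tag{5}$$

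**Tail bounds from privacy.** Replacing $h_j$ changes $g$ inputs of $\mathcal B$. The additive parameter in group privacy satisfies
$$\delta_g:=\delta\sum_{i=0}^{g-1}\exp(i\varepsilon)\le\min\{1/2,\sqrt\delta\}.$$
This is clear if $g=1$ or $\delta=0$. Otherwise (4) gives $\delta\le\exp(-4)$ and $\delta_g\le2\delta\exp((g-1)\varepsilon)\le2\delta^{3/4}\le\sqrt\delta$.

Let $\mathrm{dir}(y)=y/\|y\|$, with $\mathrm{dir}(0)$ a fixed unit vector. In each of the next two bounds, $Q$ may be any function of the underlying Gaussian vectors other than the one being tested. For $u\ge0$,
$$\Pr[\langle\mathrm{dir}(A-Q),w_{ji}\rangle>u]\le\exp(\varepsilon-u^2/2)+\delta, \tag{6}$$
$$\Pr[\langle\mathrm{dir}(A-Q),h_j\rangle>u]\le\exp(g\varepsilon-u^2/2)+\delta_g. \tag{7}$$
To prove them, let $A'$ be the output when the tested vector is replaced by an independent copy in forming $z$. Condition on all the Gaussian vectors, including the copy, and apply privacy or group privacy to compare $A$ with $A'$. Then average. The vector $\mathrm{dir}(A'-Q)$ is independent of the tested vector, so their inner product is standard normal.

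**Step 1: $\sigma\le48\rho$.** Let $D=A-F$ and $K_0=\sqrt{2g\varepsilon+6}$. By (4), $d\ge64$ and $K_0^2G\le8N\varepsilon\le d/8$.

Apply (7) with $Q=F-m_jh_j$, and apply Chebyshev's inequality to $\|h_j\|^2$. With probability at least $1-\exp(-3)-1/2-8/d\ge1/4$, both
$$\langle D+m_jh_j,h_j\rangle\le K_0\|D+m_jh_j\|\qquad\text{and}\qquad\|h_j\|^2\ge d/2$$
hold. On this event $K_0\le\|h_j\|/2$, so
$$m_jd/4\le m_j\|h_j\|\big(\|h_j\|-K_0\big)\le|\langle D,h_j\rangle|+K_0\|D\| .$$
Hence $m_jd/16\le\mathbb E\big[|\langle D,h_j\rangle|+K_0\|D\|\big]$. Multiply by $m_j$ and sum over $j$. If $\Gamma_h$ is the matrix with columns $h_j$, Cauchy–Schwarz and (1) give
$$\frac{\sigma^2d}{16}\le\sigma\,\mathbb E\Big[\|D\|\big(\|\Gamma_h\|+K_0\sqrt G\big)\Big]\le\sigma\rho\sqrt d\,\Big(2\sqrt d+\sqrt2+\sqrt{d/8}\Big)\le3\sigma\rho d .$$
This proves the claim. By (5), the vector $Y=A-\Lambda\theta$ therefore satisfies $\|Y\|_{L^2}\le70\rho\sqrt d$.

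**Step 2: accuracy forces correlation.** Put
$$U=\mathrm{dir}(Y),\qquad t_j=\langle U,h_j\rangle,\qquad \xi_{ji}=\langle U,w_{ji}\rangle .$$
Bounds (6) and (7) apply to $\xi_{ji}$ and $t_j$, with $Q=\Lambda\theta$.

The vector $\theta-\tau\sum_jh_j$ is uncorrelated with every $z_{ji}$. By joint Gaussianity it is independent of $z$, and hence of $A$. Since also $\mathbb E\langle\theta,h_j\rangle=0$,
$$\mathbb E\langle A,\theta\rangle=\tau\sum_j\mathbb E\langle A,h_j\rangle=\tau\,\mathbb E\Big[\|Y\|\sum_jt_j\Big].$$
On the other hand, $\mathbb E\langle A,\theta\rangle=\Lambda d+\mathbb E\langle D,\theta\rangle\ge(\Lambda-\rho)d$. By Cauchy–Schwarz,
$$\Lambda-\rho\le\frac{70\tau\rho}{\sqrt d}\,\Big\|\Big(\sum_jt_j\Big)_+\Big\|_{L^2}. \tag{8}$$

**Step 3: privacy limits correlation.** We show that
$$\Big\|\Big(\sum_jt_j\Big)_+\Big\|_{L^2}\le C\big(G\sqrt{g\varepsilon}+\sqrt{\delta Nd}\big). \tag{9}$$
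We use the identity
$$\int_0^\infty2u\min\{1,\exp(g\varepsilon-u^2/2)\}\,du=2g\varepsilon+2 .$$
If $\delta=0$, this and (7) give $\mathbb E(t_j)_+^2\le4g\varepsilon$, which proves (9).

Suppose now that $\delta>0$. Set $L=1+\ln(1/\delta)$ and $K=\sqrt{2g\varepsilon+2\ln(1/\delta)}$. Then $g\le L$ and $K^2\le2g\varepsilon L$. By (6) and (7),
$$\Pr[\xi_{ji}>K]\le2\delta,\qquad\Pr[t_j>K]\le2\sqrt\delta .$$
The vector $h_j-\sum_iw_{ji}$ is uncorrelated with $\theta$ and with every input $z_{j'i'}$, so it is independent of $U$. Therefore
$$\zeta_j:=t_j-\sum_i\xi_{ji}\sim\mathcal N(0,g+1).$$
Let $S=\{(j,i):\xi_{ji}>K\}$. Substituting $t_j=\zeta_j+\sum_i\xi_{ji}$ whenever $t_j>K$ gives the pointwise bound
$$\sum_jt_j\le\sum_j\min\{(t_j)_+,K\}+\sum_j(gK+|\zeta_j|)\mathbf 1\{t_j>K\}+\sum_{(j,i)\in S}\xi_{ji}. \tag{10}$$
All three sums on the right are nonnegative. We bound them in turn, using that $L^a\delta^{a'}$ is bounded for fixed $a,a'>0$.

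For the first sum, integrating (7) over $[0,K]$ gives
$$\mathbb E\min\{(t_j)_+,K\}^2\le2g\varepsilon+2+K^2\sqrt\delta\le Cg\varepsilon .$$

For the second sum, Hölder's inequality bounds the $L^2$ norm of each term by
$$gK(2\sqrt\delta)^{1/2}+(\mathbb E\zeta_j^4)^{1/4}(2\sqrt\delta)^{1/4}\le C\sqrt{g\varepsilon}\,L^{3/2}\delta^{1/8}\le C'\sqrt{g\varepsilon}.$$

For the third sum, let $\Gamma_w$ be the matrix with columns $w_{ji}$, and let $X=(\|\Gamma_w\|-2\sqrt d)_+$. Since $U$ is a unit vector,
$$\sum_{(j,i)\in S}\xi_{ji}\le\sqrt{|S|}\,\|\Gamma_w\|\le2\sqrt{d|S|}+X\sqrt{|S|}.$$
We have $\mathbb E|S|\le2\delta N$. Applying Cauchy–Schwarz to each indicator in $|S|$ and using (1),
$$\mathbb E\big[X^2|S|\big]\le N\sqrt{8\cdot2\delta}=4Gg\sqrt\delta\le CG .$$
The triangle inequality in $L^2$, applied to (10), now gives (9).

**Combining the bounds.** By (8), (9) and the last two conditions in (4),
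$$\Lambda-\rho\le C\rho\Big(\frac{\tau N}{\sqrt{gd/\varepsilon}}+\tau\sqrt{\delta N}\Big)\le2C\rho. \qquad\square$$

### A.4 Proof of Theorem 1

By Lemma 8 we may assume $\varepsilon\ge1$. If $\varepsilon>d$, Lemma 7 and (3) give $M\ge T\Delta/8\ge W/8$. If $d/64\le\varepsilon\le d$, then $T\le64$, so $W\le64\Delta$, while Lemma 7 gives $M\ge\Delta/24$. It remains to treat $1\le\varepsilon\le d/64$.

**Parameters.** Set
$$g=\Big\lfloor\min\Big\{\frac d{64\varepsilon},\ 1+\frac{\ln(1/\delta)}{4\varepsilon}\Big\}\Big\rfloor,\qquad T_0=\sqrt{gd/\varepsilon},\qquad\tau=\min\Big\{1,\frac1{\delta T_0}\Big\},$$
$$N_0=T_0/\tau=\max\{T_0,\delta T_0^2\},\qquad G=\max\{1,\lfloor N_0/(64g)\rfloor\},\qquad N=Gg .$$
Since $\varepsilon/\delta\ge2$, we have $\ell\le\varepsilon+\ln(2\varepsilon/\delta)\le2\varepsilon+\ln(1/\delta)$. Thus $g\varepsilon\ge\min\{d,\ell\}/128$, and so $T_0\ge T/12$.

The definition of $g$ also gives $g\delta\le1$ and $g\le d/(64\varepsilon)$. Hence $g\le T_0\le N_0\le d/\varepsilon$, and
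$$\frac{N_0}{128}\le N\le\min\Big\{N_0,\frac d{64\varepsilon}\Big\},\qquad \frac1\tau\le\sqrt d . \tag{11}$$
Moreover $\tau N\le T_0$ and $\delta\tau^2N\le\delta\tau T_0\le1$. All conditions in (4) therefore hold.

**Choosing owners.** Let $\pi$ attain $W$, and draw owners $v_{ji}\sim\pi$ independently for $j\in[G]$ and $i\in[g]$. For each example $e$, let
$$J_e=\{j:v_{ji}\in e\text{ for some }i\},\qquad k_e=|J_e| .$$
Define $\psi(k)=\min\{1,\tau\sqrt k\}$ and $\chi(\mu)=\min\{1,\tau\mu,\tau\sqrt\mu\}$.

A binomial variable $k$ with mean $\mu$ satisfies $\mathbb E\psi(k)\ge\chi(\mu)/12$. For $\mu\le1$, this holds because $\Pr[k\ge1]\ge\mu/2$ by (2). For $\mu\ge1$, it holds because the Paley–Zygmund inequality gives $\Pr[k\ge\mu/2]\ge1/8$.

Each $k_e$ is binomial. By (2) and (11), its mean satisfies
$$\mu_e\ge\frac{N_0}{256}\min\{\pi(e),1/g\}.$$
Since $\tau^2N_0=\min\{T_0,1/\delta\}$ and $\sqrt{T_0s}\ge\min\{1,T_0s\}$, we have
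$$\chi(N_0s)=\min\{1,T_0s,\sqrt{s/\delta}\}\ge\varphi(s)/12 .$$
At $s=1/g$ the middle expression equals one, because $T_0\ge g$ and $g\delta\le1$. By concavity, $\chi(\mu_e)\ge\varphi(\pi(e))/(12\cdot256)$. Summing over $e$, we may fix the owners so that
$$\Lambda:=\sum_e\psi(k_e)\ge cW .$$

**Constructing the data.** For each $j\in J_e$, fix an index $i(e,j)$ with $v_{j,i(e,j)}\in e$. Given vectors $z=(z_{ji})$, set
$$y_e=\frac{\psi(k_e)}{\tau k_e}\sum_{j\in J_e}z_{j,i(e,j)},$$
with $y_e=0$ if $k_e=0$. Then $\sum_ey_e=\sum_{j,i}m_{ji}z_{ji}$ for fixed weights $m_{ji}\ge0$ with $\tau\sum_{j,i}m_{ji}=\Lambda$.

Let $\kappa=\max\{2,6/c_1\}$, with $c_1$ from Lemma 2. Let $x_e$ be the projection of $y_e/(\kappa\sqrt d)$ onto $\mathcal X$, and define
$$\mathcal B(z)=\kappa\sqrt d\,\mathcal A(x).$$
Replacing one input $z_{ji}$ changes only examples containing $v_{ji}$. Hence $\mathcal B$ is $(\varepsilon,\delta)$-DP. This does not require the owners to be distinct.

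**Bounding the projection error.** Draw $z$ from the prior of Lemma 2. For $k_e\ge1$, the vector $y_e$ is a centered isotropic Gaussian whose coordinates have variance
$$\frac{\psi(k_e)^2}{\tau^2k_e^2}\big(\tau^2k_e^2+2k_e\big)\le3 .$$
Since $\kappa^2\ge3$, there is a chi-squared variable $Q_e$ with $d$ degrees of freedom such that
$$\|\kappa\sqrt d\,x_e-y_e\|=(\|y_e\|-\kappa\sqrt d)_+\le\frac{(\|y_e\|^2-\kappa^2d)_+}{2\kappa\sqrt d}\le\frac{3(Q_e-d)_+}{2\kappa\sqrt d}.$$
As $\mathrm{Var}(Q_e)=2d$, this has $L^2$ norm at most $3/\kappa$. Each example with $k_e\ge1$ contributes at least $\tau$ to $\Lambda$. By (11), there are at most $\Lambda/\tau\le\Lambda\sqrt d$ such examples.

Lemma 2 and the triangle inequality now give
$$c_1\Lambda\sqrt d\le\Big\|\mathcal B(z)-\sum_ey_e\Big\|_{L^2}\le\kappa\sqrt d\,M+\frac{3\Lambda\sqrt d}{\kappa}.$$
Since $3/\kappa\le c_1/2$, we conclude that $M\ge c_1\Lambda/(2\kappa)=\Omega(W)$. □

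## B Detailed Proofs for the Upper Bound

### B.1 Proof of Lemma 3

All four distributions below are symmetric, and so have mean zero.

**Case 1: $\varepsilon<\delta$.** Take $Z\sim\mathcal N(0,\delta^{-2}I_d)$. A shift of length at most one changes its law by at most $\delta/\sqrt{2\pi}\le\delta/2$ in total variation. Its second moment is $d/\delta^2\le4T^2/\ln2$.

**Case 2: $\delta\le\varepsilon\le d$ and $\ell<d$.** Take $Z\sim\mathcal N(0,\mu^{-2}I_d)$ with $\mu=\varepsilon/\sqrt{8\ell}$. Then $\mu\le\varepsilon$ and $\mu^2\le\varepsilon$. For a shift of length at most one, the privacy loss is distributed as $\mathcal L=\nu^2/2+\nu\xi$, where $0\le\nu\le\mu$ and $\xi$ is standard normal. The additive privacy parameter at $\varepsilon$ is
$$\mathbb E\big(1-\exp(\varepsilon-\mathcal L)\big)_+\le\mathbb E(\mathcal L-\varepsilon)_+\le\mu\,\mathbb E\big(\xi-\sqrt{2\ell}\big)_+\le\frac{\mu\exp(-\ell)}{\sqrt{2\pi}}\le\frac\delta2,$$
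using $\exp(-\ell)\le\delta/\varepsilon$. The second moment is $8d\ell/\varepsilon^2\le32T^2$.

**Case 3: either $\delta\le\varepsilon\le d\le\ell$, or $d<\varepsilon\le(d+2)\ln4$.** Take the density proportional to $\exp(-\varepsilon\|z\|)$, which gives pure $\varepsilon$-DP. The radius has a Gamma distribution, with second moment $d(d+1)/\varepsilon^2$. In the first range this is at most $8T^2$. In the second it is at most $2\le32T^2$, because $T\ge1/4$.

**Case 4: $\varepsilon>(d+2)\ln4$.** Let $\gamma=4T<1$, and take the staircase density proportional to $\exp\big(-\varepsilon\lceil(\|z\|-\gamma)_+\rceil\big)$. A shift of length at most one changes the ceiling by at most one, which gives pure $\varepsilon$-DP. The normalizing constant is at least the volume of a ball of radius $\gamma$. Using $k+1\le2^k$ and $2^{d+2}\exp(-\varepsilon)=(\gamma/2)^{d+2}\le1/8$,
$$\mathbb E\|Z\|^2\le\gamma^2+\gamma^{-d}\sum_{k\ge1}\exp(-\varepsilon k)(k+1)^{d+2}\le\gamma^2+2\gamma^{-d}(\gamma/2)^{d+2}\le2\gamma^2=32T^2. \qquad\square$$

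### B.2 Proof of Theorem 4

**The early returns.** Suppose that $\varepsilon+\delta\le1/n$. Choosing one user from a uniformly random hyperedge defines a distribution with $\pi(e)\ge1/n$ for all $e$. Since $T\ge n\sqrt{\ln2}$ and $\delta\le1/n$, we get $W\ge n\sqrt{\ln2}$. The output zero has squared error at most $1\le2(W/n)^2$.

If $T\le1$, the full sum has sensitivity at most $2\Delta$. Lemma 3 and (3) give privacy and squared error at most $128(W/n)^2$. From now on assume that $T>1$ and $\varepsilon+\delta>1/n$.

**The greedy value.** Since $N\le2T/\tau$ and $\delta T\le1/\tau$, every integer $k\ge0$ satisfies
$$\frac{Tk}{N}\ge\frac{\tau\sqrt k}{2},\qquad\sqrt{\frac{k}{\delta N}}\ge\frac{\tau\sqrt k}{\sqrt2}.$$
Hence $\psi(k)\le2\varphi(k/N)$. The empirical distribution of the picked users has $\pi(e)=k_e/N$, so $\Lambda\le2W$.

Let $p_e=\psi(k_e+1)-\psi(k_e)$ at the end of the loop. Because $\psi$ is concave, a user's marginal gain never increases. Its final gain is therefore at most the gain achieved in each of the $N$ rounds. These gains sum to $\Lambda$, so
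$$\sum_{e\ni v}p_e\le\Lambda/N\qquad\text{for every }v\in V. \tag{12}$$

**Privacy.** For $e\in E_0$ we have $p_e=\tau$. By (12), the maximum degree of $E_0$ is at most $\Lambda/(N\tau)\le\Lambda/T$. The sum over $E_0$ has sensitivity at most $2\Lambda/T$, so its noisy version is $(\varepsilon,\delta/2)$-DP.

If $E_1\ne\emptyset$, then $\tau<1$. In that case $\tau=1/(\delta T)$ and $N\tau^2\ge1/\delta$. For $e\in E_1$,
$$p_e=\tau\big(\sqrt{k_e+1}-\sqrt{k_e}\big)\ge\frac{\tau}{3\sqrt{k_e}}=\frac{\tau^2}{3\psi(k_e)}=2\Lambda\tau^2q_e .$$
By (12), every user $v$ satisfies
$$\sum_{e\in E_1,\ e\ni v}q_e\le\frac1{2N\tau^2}\le\frac\delta2 .$$
In particular, each $q_e$ is a valid probability. If two adjacent datasets use the same variables $B_e$, their sampled sums differ with probability at most $\delta/2$. The sampled sum is thus $(0,\delta/2)$-DP. Steps 3–5 use only the public hypergraph, so basic composition gives $(\varepsilon,\delta)$-DP.

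**Accuracy.** An example outside $E_0\cup E_1$ has $k_e\ge1$ and $\tau\sqrt{k_e+1}>1$, so $\psi(k_e)\ge1/\sqrt2$. There are at most $\sqrt2\Lambda$ such examples. The squared bias of the estimated sum is therefore at most $2\Lambda^2$.

The sampled sum is unbiased for $\sum_{e\in E_1}x_e$, with total variance at most $\sum_{e\in E_1}1/q_e\le6\Lambda^2$. The noise is independent and contributes at most $(2\Lambda/T)^2\cdot32T^2=128\Lambda^2$. The mean squared error of the output is at most
$$136\Lambda^2/n^2\le544\,W^2/n^2 .$$

**Running time.** Since $T>1$, we have $\varepsilon\le d$ and $T\le d/(\varepsilon+\delta)$. For $\delta>0$, writing $u=\varepsilon/\delta$,
$$\delta T^2\le\frac d{\varepsilon+\delta}\Big(\frac{\delta\varepsilon}{\varepsilon+\delta}+\frac{\ln(2+u)}{1+u}\Big)\le\frac{2d}{\varepsilon+\delta}.$$
Thus $N\le1+2dn$, and each round takes $O(I)$ operations.

If $\delta T\le1$, then $\tau=1$, $\psi(k)=\min\{1,k\}$ on the integers, and $E_1=\emptyset$. Each round picks a user with the most uncovered examples, and the loop can stop once all examples are covered. Keep users in buckets by their number of uncovered examples. These numbers only decrease, and each incidence causes at most one update, so the loop takes $O(I)$ operations in total. Forming the sum takes $O(nd)$. □

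## C Detailed Proofs for the Comparison with the Density Profile

**Lemma 9.** *For real $t\ge1$, let $\gamma=\mathrm{Cov}(\lceil t\rceil)/n$. Then $\gamma/4\le\sqrt{R(t^2)}\le2\gamma$.*

*Proof.* Recall that $\sqrt{R(t^2)}=\sup_\beta\min\{\beta,tc_\beta\}$.

For the lower bound, fix at most $\lceil t\rceil$ users covering $\gamma n$ examples, and take $\beta=\gamma/2$. Any subset of size at least $(1-\beta)n$ keeps at least $\gamma n/2$ of these examples. One of the users then has degree at least $\gamma n/(4t)$ in the subset. Thus $tc_\beta\ge\gamma/4$.

For the upper bound, delete the examples of a user of largest remaining degree, $\lceil t\rceil$ times. This deletes at most $\gamma n$ examples. Each round deletes at least as many examples as the final maximum degree, so that degree is at most $\gamma n/t$. For $\gamma<\beta\le1/2$, the remaining subset has at least $(1-\beta)n\ge n/2$ examples, which shows $tc_\beta\le2\gamma$. For $\beta\le\gamma$, the minimum is at most $\gamma$. □

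### C.1 Proof of Corollary 5

Suppose first that $\delta T\le1$. Then $\sqrt{s/\delta}\ge\sqrt{Ts}\ge\min\{1,Ts\}$, so $\varphi(s)=\min\{1,Ts\}$. The uniform distribution on a set attaining $\mathrm{Cov}(\lceil T\rceil)$ shows that $W\ge\mathrm{Cov}(\lceil T\rceil)/2$. Conversely, by (2), $\lceil T\rceil$ independent draws from an optimal $\pi$ cover at least $W/2$ examples in expectation. Hence $W\asymp\mathrm{Cov}(\lceil T\rceil)$, and Theorem 4 and Lemma 9 finish this case.

Otherwise $T>1/\delta\ge\min\{|V|,n\}$. Some set of at most $\min\{|V|,n\}$ users meets every hyperedge. The uniform distribution on it has $\varphi(\pi(e))=1$ for all $e$. Thus $W=n=\mathrm{Cov}(\lceil T\rceil)$. The same two results apply, and the output zero attains the rate. □

### C.2 Proof of Proposition 6

**Construction.** Take $b$ complete $4$-ary trees of depth $J$. Each node at depth $j\in\{0,\dots,J\}$ carries $2^{J-j}$ examples, so $n=b2^J(2^{J+1}-1)$.

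- In $\mathcal H_1$, the users are the leaves. An example is attributed to all leaves in the subtree of its node.
- In $\mathcal H_2$, the users are the nodes. An example is attributed only to its own node.

Take $d$ large enough that $T\ge b2^J$.

**Part (a).** For an integer $t\ge1$, let
$$a_j=\min\{t,b4^j\}\,2^{J-j}=\min\{t2^{J-j},\,b2^{J+j}\}.$$
In either hypergraph, a user meets the examples of at most one node at each depth. The largest number of depth-$j$ examples that $t$ users can cover is exactly $a_j$. The sequence $a_j$ consists of an increasing and a decreasing geometric progression, each of ratio two. In both hypergraphs, therefore,
$$\max_ja_j\le\mathrm{Cov}(t)\le\sum_ja_j\le4\max_ja_j. \tag{13}$$
Lemma 9 gives (a).

**Part (b).** In $\mathcal H_1$, the uniform distribution gives mass $1/(b4^j)$ to each example at depth $j$. Since $T\ge b2^J$, we have $\varphi(1/(b4^j))=2^{-j}$. Summing over depths,
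$$W(\mathcal H_1)\ge b2^J(J+1).$$
In any hypergraph with one user per example, Cauchy–Schwarz gives
$$W\le\max_\pi\sum_v\deg(v)\sqrt{b\pi_v}\le\Big(b\sum_v\deg(v)^2\Big)^{1/2}. \tag{14}$$
For $\mathcal H_2$, the right side equals $b2^J\sqrt{J+1}$. Theorem 4 gives (b).

**Part (c).** The hypergraph $\mathcal H'$ has $b4^J$ users. Order their degrees as $D_1\ge D_2\ge\cdots$. The first $t$ users cover at least $tD_t$ examples in $\mathcal H'$, and hence also in $\mathcal H_1$. Since $a_j\le2^J\min\{t,\sqrt{tb}\}$, (13) gives $D_t\le4\cdot2^J\min\{1,\sqrt{b/t}\}$. Therefore
$$\sum_tD_t^2\le16\cdot4^J\sum_{t=1}^{b4^J}\min\{1,b/t\}\le16\cdot4^Jb\,(1+J\ln4).$$
By (14), $W(\mathcal H')=O(b2^J\sqrt J)$. Theorem 4 gives (c). □
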